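# On the Exact Noise Tolerance of Accelerated Power Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for noisy power methods are sufficient conditions for a particular iteration, and they ask almost every matrix product to be accurate to within the spectral gap $\Delta$. We determine what any algorithm can achieve under an *arbitrary* sequence of adversarial noise levels. Up to absolute constants in the error and in the gap, the minimax error of computing a top eigenvector from a warm start is an explicit function of that sequence. A deterministic momentum method of iteration rank three attains it, and no randomized method of any fixed iteration rank does better. The formula shows that the order of the noise levels is decisive. Under a monotone schedule, the products with noise above order $\Delta$ are together worth only a constant factor. Under a suitably interleaved schedule, the noiseless complexity $O(\Delta^{-1/2}\log\frac1\epsilon)$ survives although all but an arbitrarily small fraction of the products carry noise of constant size. We also treat cold starts, linear systems and the local refinement of top-$k$ eigenspaces, and we find the optimal cost when accuracy has a price.

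## 1 INTRODUCTION

In many eigenvector computations the matrix is applied only approximately, because the product is quantized, averaged over a network, or produced by an inner solver. The standard model (Hardt and Price, 2014) lets an algorithm submit a column-orthonormal $\mathbf X_t\in\mathbb R^{n\times p}$ at iteration $t$ and receive

$$\mathbf A\mathbf X_t+\boldsymbol\xi_t,\qquad \|\boldsymbol\xi_t\|\le\delta_t. \tag{1}$$

Here $p$ is the iteration rank and $\boldsymbol\xi_t$ is adversarial. We call $(\delta_1,\dots,\delta_T)$ the *noise schedule*.

Momentum reduces the number of exact iterations from order $\Delta^{-1}$ to order $\Delta^{-1/2}$, and a line of work asks how much noise this speedup can bear. Mai and Johansson (2019) claimed a tolerance of order $\sqrt\Delta$. Xu (2023) found an error in their proof and gave a time-dependent condition, whose dependence on the gap moves from $\Delta$ in early iterations to $\sqrt\Delta$ in the last ones. Aguié et al. (2026) showed that noise of order $\epsilon\Delta$ in every iteration suffices for accuracy $\epsilon$.

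Xu's observation that tolerance can vary along the run raises a more basic question. *Which noise schedules allow acceleration, and how much is a given schedule worth to the best algorithm?* We answer it for every schedule. Our contributions are as follows.

- We define an explicit quantity $\mathcal E(\Delta)$ from the schedule and prove matching upper and lower bounds on the minimax error in terms of it. No logarithmic factor is lost.
- We show that the accelerated complexity, also from a cold start, is attainable when most products have noise independent of both $\Delta$ and $\epsilon$. We also show that reordering a schedule can slow every algorithm by a polynomial factor.
- We prove the same characterization for linear systems and, locally, for top-$k$ eigenspaces. When accuracy $\delta$ costs $\delta^{-\alpha}$, the optimal total cost is $\Theta(\Delta^{-1/2}\log\frac1\epsilon+(\epsilon\Delta)^{-\alpha})$ for every $\alpha\ne\frac12$. A constant schedule pays the product of these two terms.

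Section 2 reviews earlier work. Section 3 states and proves the main results, Section 4 gives applications, and Section 5 concludes.

## 2 RELATED WORK

The analyses of Hardt and Price (2014), Balcan et al. (2016), Xu (2023) and Aguié et al. (2026) each concern one fixed iteration. Aguié et al. also prove that their conditions are tight for that iteration. Table 1 compares the results for the top eigenvector.

Table 1: Comparison for a warm start and $\|\mathbf A\|\approx1$.

| | Iterations | Noise allowed | Lower bound covers |
|---|---|---|---|
| Hardt and Price (2014) | $\Delta^{-1}\log\frac1\epsilon$ | $\epsilon\Delta$ throughout | – |
| Xu (2023) | $\Delta^{-1/2}\log\frac1\epsilon$ | $\frac{\sqrt\Delta}{T-t+1}$ times a decaying factor | one method, no noise |
| Aguié et al. (2026) | $\Delta^{-1/2}\log\frac1\epsilon$ | $\epsilon\Delta$ throughout | one method |
| This work | $\Delta^{-1/2}\log\frac1\epsilon$ | constant in most iterations | all methods, all schedules |

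Inexact Krylov theory lets the noise grow as the residual falls (Simoncini and Szyld, 2003; Bouras and Frayssé, 2005; Gratton et al., 2019), and nesting such methods saves further work (van den Eshof et al., 2005). In convex optimization, Van Dessel and Glineur (2023) optimize the schedule within a given method's error bound. Paing and Jacot (2026) study the cost of a fixed hierarchy of gradient approximations with absolute errors. Gradient sliding (Kovalev et al., 2022) evaluates the smoother of two fixed summands less often. None of these works gives the minimax error of an ordered schedule in model (1).

Several ingredients of our proofs have known origins:

- Replacing an accumulated product by a more accurate one is the idea behind iterative refinement and reliable updating (Sleijpen and van der Vorst, 1996a). Organizing noisy partial sums in a tree goes back to Dwork et al. (2010).
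- Our solver modifies the method of Nesterov (1983).
- The reduction from eigenvectors to linear systems uses a shift search as in Garber et al. (2016) and the Jacobi–Davidson correction (Sleijpen and van der Vorst, 1996b).
- The lower bound uses a randomly rotated chain (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016) with hierarchical couplings like those of Dyson (1969).

The new elements are the formula, a momentum rule built from the schedule, and a hard instance obtained from the same formula by duality.

## 3 ANALYSIS

Throughout, $\mathbf 0\preceq\mathbf A\preceq\mathbf I$ has eigenpairs $(\lambda_i,\mathbf u_i)$ in decreasing order, $0<\Delta\le\frac18$, and $0<\delta_t\le1$. The algorithm knows $\Delta$, the schedule and a unit starting vector $\mathbf x_0$. It accesses $\mathbf A$ only through (1), with at most $p$ columns per iteration. To multiply any $\mathbf Z$ with at most $p$ columns, it submits an orthonormal basis of the range and obtains $(\mathbf A+\mathbf E_t)\mathbf Z$ with $\|\mathbf E_t\|\le\delta_t$. Proofs omitted from the main text are in the Appendix.

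An *interval* is a set of consecutive iterations, and $\delta_I=\min_{t\in I}\delta_t$. For $s\in[0,1)$, an *$s$-run* is a maximal interval on which $\delta_t>s$. Let $\ell_J$ be the measure of the set of $s$ for which $J$ is an $s$-run, so that $\sum_{J\ni t}\ell_J=\delta_t$. The *resolution* of an interval $I$ is the value of the convex program

$$R(I)=\min_a\Big\{\sum_t a_t^3+\sum_J\ell_J\,a(J)^3\Big\}, \tag{2}$$

where $a$ ranges over probability vectors supported on $I$ and $a(J)=\sum_{t\in J}a_t$. It does not increase when $I$ grows, and $R(I)\ge\max\{|I|^{-2},\delta_I\}$. Informally, it is the smallest gap that the iterations in $I$ can resolve. Finally, put

$$\rho_\Delta(I)=\begin{cases}1/2,&R(I)\ge\Delta,\\ \delta_I/(2\Delta),&R(I)<\Delta,\end{cases}\qquad \mathcal E(\Delta)=\max\prod_{I}\rho_\Delta(I), \tag{3}$$

where the maximum is over all partitions of $\{1,\dots,T\}$ into intervals. Note that $\rho_\Delta\le\frac12$, and that $\rho_\Delta(I)$ does not increase when $I$ grows.

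### 3.1 Main Results

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following holds for every schedule. Consider instances with $\lambda_1-\lambda_2\ge\Delta$ and $\theta(\mathbf x_0,\mathbf u_1)\le\pi/4$.*

*(a) A deterministic algorithm of iteration rank $3$ returns, on every instance and against every adversary, a vector $\hat{\mathbf x}$ with*
$$\sin\theta(\hat{\mathbf x},\mathbf u_1)\le26\,\mathcal E(c\Delta).$$

*(b) Fix any $p$ and let $n$ be sufficiently large. For every randomized algorithm of iteration rank $p$, there are an instance and an adversary such that, with probability at least $3/4$,*
$$\sin\theta(\hat{\mathbf X},\mathbf u_1)\ge\tfrac1{10}\,\mathcal E(3200\Delta).$$
*This holds even if the output $\hat{\mathbf X}$ is a $p$-dimensional subspace.*

The next theorem gives an explicit schedule. As in earlier analyses, a cold start requires a second condition on the noise along $\mathbf u_1$. That condition is vacuous for $\chi=1$.

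**Theorem 3.2** *Let $\epsilon,\chi\in(0,1]$ be given, with $\cos\theta(\mathbf x_0,\mathbf u_1)\ge\chi/2$. Let $2^j$ be the largest power of two dividing $t$, and set*
$$\delta_t=\max\Big\{\frac{c\,\epsilon\Delta}{13},\ \frac{4^{-j}}{(j+1)^2}\,2^{-2^j\sqrt\Delta}\Big\}.$$
*If $\lambda_1-\lambda_2\ge\Delta$, $\|\boldsymbol\xi_t\|\le\delta_t$ and $\|\mathbf u_1^\top\boldsymbol\xi_t\|\le\chi\delta_t$, then $T=O\big(\Delta^{-1/2}\log\frac2{\chi\epsilon}\big)$ iterations of rank $3$ give $\sin\theta(\hat{\mathbf x},\mathbf u_1)\le\epsilon$.*

For each $m$, all but a fraction $2^{-m}$ of these iterations tolerate a noise level that depends only on $m$. A random start has $\chi\asymp n^{-1/2}$ with constant probability. For constant $\epsilon$, the iteration count is then of the order that Simchowitz et al. (2018) prove necessary with exact products.

**Remark 1 (constant and monotone schedules).** If $\delta_t\equiv\delta$, then $R(I)=|I|^{-2}+\delta$, and the theorem gives the familiar rate $2^{-\Theta(T\sqrt\Delta)}$ with a floor of order $\min\{1,\delta/\Delta\}$.

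Now take any monotone schedule and $\Delta\le1/3200$. The iterations with $\delta_t\ge3200\Delta$ form one interval. Cutting the other $T'$ iterations into pieces of length $\lfloor(3200\Delta)^{-1/2}\rfloor$ shows that the error is at least $2^{-O(1+T'\sqrt\Delta)}$. Thus both tightening and relaxing schedules need $\Omega(\Delta^{-1/2}\log\frac1\epsilon)$ products with noise $O(\Delta)$.

**Remark 2 (order matters).** Let $\delta_t=\sqrt\Delta$, except that every $\lceil\Delta^{-1/4}\rceil$-th product has noise $\delta_*\ll\Delta$. Uniform weights in (2) give $R(I)\le\delta_*+O(|I|^{-2})$. The error is therefore $2^{-\Omega(T\sqrt\Delta)}+\delta_*/\Delta$ up to a constant, as if every product had noise $\delta_*$. If the same products are sorted by accuracy, Remark 1 forces error $2^{-O(1+T\Delta^{3/4})}$. So a tolerance of $\sqrt\Delta$ is impossible in all iterations, but it is possible in all except a vanishing fraction of them.

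### 3.2 Proof of Theorem 3.1

We first show that an interval $I$ suffices to solve a positive semi-definite system with residual $O(R(I))$ times the norm of the solution. We then combine such solves to reach the error $\mathcal E$. The lower bound comes last.

**Choosing the steps.** Call a set $S$ of iterations *admissible* if
$$\sum_{J\ni t}\ell_J|S\cap J|^2\le4\quad\text{for all }t\in S.$$
Subsets of an admissible set are admissible.

**Lemma 3.3** *Every interval $I$ contains an admissible set of size $\lfloor(8R(I))^{-1/2}\rfloor$.*

Let $S=\{t_1<\dots<t_N\}$ be admissible. A *tree for $S$* has as its root the smallest interval containing $S$. Each node $K$ is an interval with a pivot $t_K\in K$. Its children are those components of $K\setminus\{t_K\}$ that meet $S$, so every element of $S$ is a pivot. Put $N_K=|S\cap K|$ and $\eta_K=\delta_{t_K}N_K^2$.

**Lemma 3.4** *There is a tree for $S$ with $\sum_{K\ni t}\eta_K\le43$ for all $t\in S$.*

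For a node $K$, write $S\cap K=\{t_i:i^-\le i\le i^+\}$. Let $\gamma=1+|\{i:t_i<t_K\}|$, the index of the step pending at time $t_K$. Let $K'$ be the node whose pivot lies immediately to the left of $K$, and let $\gamma'$ be its pending index. If there is no such node, set $\gamma'=0$ and $\mathcal Y_{K'}=0$ below. In all cases $i^--1\le\gamma'\le i^-\le\gamma\le i^++1$.

Algorithm 1 takes one momentum step at each $t_i$. It maintains an estimate $\mathbf Y_i$ of $\mathbf M\mathbf Q_i$, where $\mathbf Q_i$ is the sum of the points at which gradients have been needed. Let $\pi_\gamma(\cdot)$ be the polynomial of degree at most two that interpolates $i\mapsto\mathbf Q_i$ at $\gamma-2,\gamma-1,\gamma$. Put $B_0(l)=1$, $B_1(l)=l$ and $B_2(l)=l(l+1)/2$.

---
**Algorithm 1** Scheduled momentum solver for $\mathbf M\mathbf x=\mathbf b$

1. **Input:** $\mathbf b$, the tree of Lemma 3.4, the weights $P_{ij}$ defined below, and $h=10^{-6}$.
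2. Set $\mathbf x_i=\mathbf v_i=\mathbf Q_i=\mathbf Y_i=\mathbf 0$ for $i\le0$. Throughout, $\mathbf q_i=\mathbf x_{i-1}+\mathbf v_{i-1}$ and $\mathbf Q_i=\mathbf Q_{i-1}+\mathbf q_i$.
3. **for** the nodes $K$ in increasing order of $t_K$ **do**
4. $\quad$ Write $\pi_\gamma-\pi_{\gamma'}=\sum_{r=0}^2B_r(\cdot-\gamma)\,\mathbf d_K^r$.
5. $\quad$ At iteration $t_K$, obtain $\mathbf M\mathbf d^r_K+\boldsymbol\xi^r_K$ for $r=0,1,2$.
6. $\quad$ Store $\mathcal Y_K=\mathcal Y_{K'}+\sum_rB_r(\cdot-\gamma)(\mathbf M\mathbf d^r_K+\boldsymbol\xi^r_K)$.
7. $\quad$ If $t_K=t_i$, set $\mathbf Y_i=\mathcal Y_K(i)$ and compute $\mathbf v_i,\mathbf x_i$ from
$$\sum_{j<i}P_{ij}(\mathbf v_i-\mathbf v_j)=h\,(i\,\mathbf b-\mathbf Y_i+\mathbf Y_{i-1}),\qquad\mathbf x_i=\mathbf x_{i-1}+\mathbf v_i. \tag{4}$$
8. **Output:** $\hat{\mathbf x}=2\mathbf Q_N/(N(N+1))$.
---

The next lemma says that only differences of velocities are ever multiplied, and that each error is withdrawn once its node ends.

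**Lemma 3.5** *For each node $K$ and $r=0,1,2$ there are real sequences $c_K^r,g_K^r$, determined by the tree alone, such that for $1\le i\le N$,*
$$\mathbf d_K^r=\sum_jc_K^r(j)\mathbf v_j,\qquad\mathbf Y_i-\mathbf Y_{i-1}=\mathbf M\mathbf q_i+\mathbf e_i,\qquad\mathbf e_i=\sum_{K,r}g_K^r(i)\boldsymbol\xi_K^r.$$
*Each sequence sums to zero. Moreover, $c_K^r$ is supported in $[i^--3,\gamma-1]$, $g_K^r$ is supported in $[\gamma,i^++1]$, and $\sum_r\|c_K^r\|_1\|g_K^r\|_1\le84N_K^2$.*

**The momentum weights.** Let $W_K=[i^--3,i^++1]$. Choose a probability vector $\omega_K$ on $W_K$ such that each of the six sequences $f$ of $K$ satisfies $|f(i)|\le6\|f\|_1\omega_K(i)$. The average of the normalized absolute values of the nonzero sequences is such a vector. For integers $j<i$, define
$$P^\circ_{ij}=\frac1{430}\sum_K\eta_K\,\omega_K(i)\,\omega_K(j).$$
If $m\in W_K$, then $K$ contains one of $t_{m-1},\dots,t_{m+3}$. Lemma 3.4 thus gives $\sum_{j\le m<i}P^\circ_{ij}\le5\cdot43/430=\frac12$. We obtain $P$ from $P^\circ$ by adding to each entry $(m+1,m)$ the amount, at least $\frac12$, that makes
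$$\sum_{j\le m<i}P_{ij}=1\quad\text{for all }m\in\mathbb Z.\qquad\text{Consequently,}\quad\sum_{j<m}P_{mj}=\sum_{i>m}P_{im}. \tag{5}$$
In words, a part $P_{ij}$ of the momentum is set aside at step $j$ and returned at step $i$. Total momentum is conserved, while the velocity differences that generate noise are damped.

**Lemma 3.6** *Let $\mathbf M$ be self-adjoint in some inner product, with $\mathbf 0\preceq\mathbf M\preceq\mathbf I$ and $\mathbf b=\mathbf M\mathbf x^*$. If $\|\boldsymbol\xi_K^r\|\le\delta_{t_K}\|\mathbf d_K^r\|$ in the associated norm, then Algorithm 1 gives*
$$\|\mathbf M\hat{\mathbf x}-\mathbf b\|\le10^7\,\|\mathbf x^*\|/N^2.$$

**Proof** Put $\mathbf w_i=\mathbf v_i-\mathbf x^*$ and $\mathbf z_i=\mathbf x_i-i\mathbf x^*$. Then $\mathbf z_i=\mathbf z_{i-1}+\mathbf w_i$, and (4) becomes
$$\sum_{j<i}P_{ij}(\mathbf w_i-\mathbf w_j)+h\mathbf M(\mathbf z_{i-1}+\mathbf w_{i-1})=-h\mathbf e_i.$$
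Write $\|\mathbf z\|_{\mathbf M}^2=\langle\mathbf z,\mathbf M\mathbf z\rangle$ and define the potential
$$H_m=\sum_{j\le m<i}P_{ij}\|\mathbf w_j\|^2+h\|\mathbf z_m\|_{\mathbf M}^2.$$
It satisfies $H_0=\|\mathbf x^*\|^2$ and $H_m\ge\frac12\|\mathbf w_m\|^2$. Pairing the recurrence with $2\mathbf w_i$ and using (5) gives
$$H_i-H_{i-1}+\sum_{j<i}P_{ij}\|\mathbf w_i-\mathbf w_j\|^2-h\|\mathbf w_i-\mathbf w_{i-1}\|_{\mathbf M}^2+h\|\mathbf w_{i-1}\|_{\mathbf M}^2=-2h\langle\mathbf e_i,\mathbf w_i\rangle.$$
The amount added to $P_{i,i-1}$ absorbs the negative term on the left. Since $\mathbf w_i$ is constant for $i\le0$, summing up to $m\le N$ yields
$$H_m+\sum_{j<i\le m}P^\circ_{ij}\|\mathbf w_i-\mathbf w_j\|^2\le\|\mathbf x^*\|^2+2h\sum_{K,r}\delta_{t_K}\Big\|\sum_jc_K^r(j)\mathbf w_j\Big\|\,\Big\|\sum_{i\le m}g_K^r(i)\mathbf w_i\Big\|. \tag{6}$$

Consider a node with $i^+<m$, and let $V_K$ be the variance of $\mathbf w$ under $\omega_K$. This node contributes $\eta_KV_K/430$ to the left side of (6). Each of its zero-sum sequences $f$ satisfies $\|\sum_if(i)\mathbf w_i\|^2\le6\|f\|_1^2V_K$, by Cauchy–Schwarz. Its contribution to the right side is therefore at most $2h\cdot6\cdot84\,\eta_KV_K\le\eta_KV_K/430$.

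Any other node contributes to the right side only if $\gamma\le m\le i^+$, which implies $t_m\in K$. With $W=\max_{i\le N}\|\mathbf w_i\|$, these nodes contribute at most $2h\cdot84\cdot43\,W^2\le W^2/4$. Hence $\frac12\|\mathbf w_m\|^2\le\|\mathbf x^*\|^2+\frac14W^2$ for all $m\le N$, and so $W\le2\|\mathbf x^*\|$.

Finally, sum (4) over $1\le i\le N$. By (5),
$$\sum_{j\le N<i}P_{ij}\mathbf v_j=h\Big(\frac{N(N+1)}2\mathbf b-\mathbf M\mathbf Q_N-\sum_{i\le N}\mathbf e_i\Big).$$
The left side has norm at most $3\|\mathbf x^*\|$. Only nodes containing $t_N$ survive in $\sum_{i\le N}\mathbf e_i$, so this sum has norm at most $84\cdot43\,W$. The claim follows. □

**From linear systems to eigenvectors.** Fix $\vartheta=2^{-13}$. The next three lemmas hold once the absolute constant $c$ is small enough.

**Lemma 3.7** *Let $\lambda_1-\lambda_2\ge\Delta$, $\cos\theta(\mathbf x_0,\mathbf u_1)\ge\chi/2$ and $\|\mathbf u_1^\top\boldsymbol\xi_t\|\le\chi\delta_t$. Given $\lceil\log_2(2/\chi)\rceil$ disjoint intervals with $R<c\Delta$, an algorithm of rank $3$ finds a unit vector $\mathbf x$ with $\tan\theta(\mathbf x,\mathbf u_1)\le\frac1{10}$ and a number $\sigma\in(\lambda_1,\lambda_1+\vartheta\Delta]$.*

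Let $\mathbf X^*$ be an unknown point of an affine space $\mathcal X$ of $n\times k$ matrices. A *state* is a pair $(\mathbf X,\mathbf Y)$ with $\mathbf X\in\mathcal X$. Its error and bias are
$$\mathrm{err}=\|\mathbf X-\mathbf X^*\|_F,\qquad\mathrm{bias}=6\|\mathbf Y-\mathbf A\mathbf X\|_F/\Delta.$$
A *corrector of radius $r$* is a procedure that runs on any interval with $R<c\Delta$. From a state with $\mathrm{err}\le r$ and $\mathrm{bias}\le r/4$, it produces a point of $\mathcal X$ with error at most $2^{-9}\mathrm{err}+\mathrm{bias}$.

**Lemma 3.8** *Let $\lambda_k-\lambda_{k+1}\ge\Delta$, and let $\mathbf U_k$ be the top-$k$ eigenspace. Let $\mathbf X_0\in\mathbb R^{n\times k}$ be orthonormal with $\|\tan\Theta(\mathbf X_0,\mathbf U_k)\|_F\le r$. Put $\mathcal X=\{\mathbf X:\mathbf X_0^\top\mathbf X=\mathbf I\}$, and let $\mathbf X^*\in\mathcal X$ span $\mathbf U_k$. A corrector of radius $r$ and rank $3k$ exists in each of these cases:*

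*(i) $k=1$, $r=\frac1{10}$, and $\sigma$ as in Lemma 3.7 is known;*

*(ii) $r=2^{-14}\sqrt\Delta$.*

Let $F(t)=-\log_2\mathcal E(c\Delta)$, evaluated on the first $t$ iterations, with $F(0)=0$. For $I=(s,t]$ put $F(I)=F(t)-F(s)\ge0$. Appending $I$ to an optimal partition of $\{1,\dots,s\}$ shows that $\rho_{c\Delta}(I)\le2^{-F(I)}$. Therefore
$$F(\{t\})\le1,\qquad\text{and}\qquad F(I)>1\ \Longrightarrow\ R(I)<c\Delta\ \text{ and }\ \delta_I\le2c\Delta\,2^{-F(I)}. \tag{7}$$

**Lemma 3.9** *Suppose a corrector of radius $r$ exists, and let $a=F(I)$.*

*(i) Let $a>1$. From a state with $\mathrm{err}\le r$ and $\mathrm{bias}\le\frac r8(1+2^{-a})$, the iterations in $I$ produce a point with error at most $\frac182^{-a}\mathrm{err}+(2-2^{-a})\mathrm{bias}$.*

*(ii) In case (i) of Lemma 3.8, from a point with error at most $r$ and no stored product, they produce a point with error at most $r\min\{1,64\cdot2^{-a}\}$.*

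We can now prove part (a). If $F(T)\le2$ there is nothing to prove. Otherwise, take the shortest prefix with $F>1$. By (7) it has $F\le2$ and $R<c\Delta$. Apply Lemma 3.7 to it with $\chi=1$, and use the resulting vector as $\mathbf X_0$ in Lemma 3.8. Lemma 3.9(ii) on the remaining iterations gives error at most $\frac{64}{10}2^{2-F(T)}\le26\,\mathcal E(c\Delta)$. Points of $\mathcal X$ have norm at least one, so this also bounds the sine.

**The lower bound.** The hard matrix lets the adversary confine the algorithm to the coordinates up to a frontier $\phi(t)$.

**Lemma 3.10** *There are a symmetric matrix $\mathbf M$ indexed by $\{0,\dots,D\}$, a unit vector $\mathbf z$, and integers $0=\phi(0)\le\dots\le\phi(T)<D$ such that:*

*(i) $\Delta\mathbf I\preceq\mathbf M\preceq\frac12\mathbf I$, and $\mathbf M\mathbf z$ is supported on coordinate $0$;*

*(ii) the submatrix with rows $>\phi(t)$ and columns $\le\phi(t-1)$ has norm at most $\delta_t/8$;*

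*(iii) $z_D\ge\bar{\mathcal E}/3$, where $\bar{\mathcal E}=\mathcal E(3200\Delta)$.*

Fix $\tau\in(0,1]$; part (b) uses $\tau=1$. Add a coordinate $-1$, and put $\mathbf G=[-\tau\mathbf z,\ \mathbf I]$ and $\mathbf A_0=\mathbf I-\mathbf G^\top\mathbf M\mathbf G$. Since $\mathbf I\preceq\mathbf G\mathbf G^\top\preceq2\mathbf I$, the matrix $\mathbf A_0$ has eigenvalue $1$ with eigenvector $(1,\tau\mathbf z)$, and its other eigenvalues lie in $[0,1-\Delta]$. The new coordinate is coupled only to coordinate $0$, so property (ii) holds for $\mathbf A_0$ too.

Embed $\mathbf A_0$ in $\mathbb R^n$ by sending coordinate $-1$ to $\mathbf x_0$ and the others to a uniformly random orthonormal frame $\mathbf o_0,\dots,\mathbf o_D$ in $\mathbf x_0^\perp$. Let $\mathbf A$ vanish on the complement. Let $\boldsymbol\Pi_j$ project onto the span of $\mathbf x_0,\mathbf o_0,\dots,\mathbf o_j$.

First run the algorithm against the replies $\boldsymbol\Pi_{\phi(t)}\mathbf A\boldsymbol\Pi_{\phi(t-1)}\mathbf X_t$, and regard an orthonormal basis of its output as $\mathbf X_{T+1}$. Then $\mathbf X_t$ depends only on the random seed and on the $\mathbf o_j$ with $j\le\phi(t-1)$. Given these, each later frame vector is uniform on the unit sphere of their orthogonal complement in $\mathbf x_0^\perp$. Hence
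$$\mathbb E\|(\boldsymbol\Pi_D-\boldsymbol\Pi_{\phi(t-1)})\mathbf X_t\|_F^2\le\frac{p(D+1)}{n-D-2}.$$
For large $n$, with probability at least $3/4$, all $T+1$ of these norms are at most $\zeta=\min\{\min_t\delta_t/2,\ \tau\bar{\mathcal E}/10\}$. On that event each reply is within $\zeta+\delta_t/8\le\delta_t$ of $\mathbf A\mathbf X_t$.

The adversary gives this reply whenever (1) permits it, and the exact product otherwise. On the event above the two runs coincide, and
$$\sin\theta(\hat{\mathbf X},\mathbf u_1)\ge|\mathbf o_D^\top\mathbf u_1|-\zeta\ge\frac{\tau\bar{\mathcal E}}{3\sqrt2}-\zeta\ge\frac{\tau\bar{\mathcal E}}{10}.$$
By averaging, some fixed frame retains probability at least $3/4$. This proves part (b). □

## 4 APPLICATIONS

### 4.1 Linear Systems and Top-$k$ Eigenspaces

The same quantity governs two further problems.

**Theorem 4.1** *Consider either of the following problems.*

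*(i) Solve $\mathbf A\mathbf x^*=\mathbf b$ with $\Delta\mathbf I\preceq\mathbf A\preceq\mathbf I$. Here $k=1$, $\tau=\|\mathbf x^*\|$, and the error is $\|\hat{\mathbf x}-\mathbf x^*\|$.*

*(ii) Approximate $\mathbf U_k$ when $\lambda_k-\lambda_{k+1}\ge\Delta$, given an orthonormal $\mathbf X_0$ and the exact product $\mathbf A\mathbf X_0$. Here $\tau=\|\tan\Theta(\mathbf X_0,\mathbf U_k)\|_F\le2^{-14}\sqrt\Delta$, and the error is $\|\sin\Theta(\hat{\mathbf X},\mathbf U_k)\|_F$.*

*For every schedule, a deterministic algorithm of rank $3k$ has error at most $2\tau\,\mathcal E(c\Delta)$. In sufficiently high dimension, every randomized algorithm of fixed rank has error at least $\tau\,\mathcal E(3200\Delta)/10$ with probability at least $3/4$ on some instance.*

### 4.2 The Price of Accuracy

Suppose that the user chooses the schedule in advance, and that an iteration with noise $\delta$ costs $\delta^{-\alpha}$ for a fixed $\alpha>0$. The first step is to find the best order for a given collection of products.

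**Lemma 4.2** *Let $N(s)$ count the iterations of $I$ with $\delta_t\le s$, and put $\Psi=\int_0^1(1+N(s))^{-2}ds$. Every ordering of these iterations has $R(I)\ge\Psi/4$, and some ordering has $R(I)\le8\Psi$.*

**Theorem 4.3** *Let $\epsilon$ and $\Delta$ be below a sufficiently small absolute constant. In the setting of Theorem 3.1, the least cost of a schedule on which error $\epsilon$ can be guaranteed with probability $\frac12$ is*
$$\Theta_\alpha\Big(\frac{L}{\sqrt\Delta}\log\frac1\epsilon+(\epsilon\Delta)^{-\alpha}\Big),\qquad L=\begin{cases}1,&\alpha\ne\frac12,\\ \log^{3/2}(1/\Delta),&\alpha=\frac12.\end{cases}$$

Away from $\alpha=\frac12$, the whole computation therefore costs as much as the noiseless number of iterations at unit price, plus a single product at the final accuracy.

## 5 CONCLUSIONS

The quantity $\mathcal E$ gives the value of every noise schedule for computing a top eigenvector from a warm start. Acceleration does need products that are accurate to within the gap, but it needs few of them, provided that products of intermediate accuracy are spread between them at every scale.

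The results have limits. The schedule is fixed and known in advance, and arithmetic outside the products is exact. The lower bound is for high dimension. For $k>1$ the characterization is local, and for cold starts we prove an upper bound but no formula for general schedules. Our constants are large, and we report no experiments.

## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. *COLT*, 2016.

A. Bouras and V. Frayssé. Inexact matrix-vector products in Krylov methods for solving linear systems: a relaxation strategy. *SIAM J. Matrix Anal. Appl.*, 26, 2005.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

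F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.*, 12, 1969.

D. Garber, E. Hazan, C. Jin, S. M. Kakade, C. Musco, P. Netrapalli, and A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. *ICML*, 2016.

S. Gratton, E. Simon, and Ph. L. Toint. Minimizing convex quadratics with variable precision Krylov methods. arXiv:1807.07476, 2019.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

V. V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems with applications. *IEEE Trans. Signal Processing*, 67, 2019.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

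Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 27, 1983.

A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.*, 25, 2003.

G. L. G. Sleijpen and H. A. van der Vorst. Reliable updated residuals in hybrid Bi-CG methods. *Computing*, 56, 1996a.

G. L. G. Sleijpen and H. A. van der Vorst. A Jacobi–Davidson iteration method for linear eigenvalue problems. *SIAM J. Matrix Anal. Appl.*, 17, 1996b.

J. van den Eshof, G. L. G. Sleijpen, and M. B. van Gijzen. Relaxation strategies for nested Krylov methods. *J. Comput. Appl. Math.*, 177, 2005.

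G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

Z. Xu. On the accelerated noise-tolerant power method. *AISTATS*, PMLR 206:7147–7175, 2023.

## A MISSING PROOFS

**Proof of Lemma 3.3** Let $a$ attain $R=R(I)$, and put $L_t=a_t^2+\sum_{J\ni t}\ell_Ja(J)^2$. Then $\sum_ta_tL_t=R$, so the iterations with $L_t\le2R$ carry weight at least $\frac12$. Set $b_t=a_t/\sqrt{2R}\le1$ on these iterations, and $b_t=0$ elsewhere.

Let $S$ be the set of $t$ at which $\lfloor b_1+\dots+b_t\rfloor$ increases. Then $|S|\ge\lfloor(8R)^{-1/2}\rfloor$ and $|S\cap J|\le b(J)+1$. For $t\in S$ we get
$$\sum_{J\ni t}\ell_J|S\cap J|^2\le L_t/R+2\delta_t\le4.\qquad\square$$

**Proof of Lemma 3.4** Say that $t$ has class $m$ if $2^{-m-1}<\delta_t\le2^{-m}$. We split an interval $K$ in a *round* of at most two pivots. The candidates are the iterations of the largest class $m$ occurring in $K$. Let $t^\circ$ be a median of $S\cap K$. First pivot at the last candidate $\le t^\circ$, if there is one. Then pivot at the first candidate $>t^\circ$, if there is one and the part containing it meets $S$. Each resulting part either contains no iteration of class $m$, or contains at most half of $S\cap K$. Recurse on the parts that meet $S$.

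Fix $t\in S$ and a class $m$. Let $K_m$ be the first node containing $t$ whose pivot has class $m$, if there is one. By the halving, the nodes of class $m$ containing $t$ contribute at most $2\cdot\frac43\cdot2^{-m}|S\cap K_m|^2$.

Let $J_t(s)$ be the $s$-run containing $t$. For $s\le2^{-m-1}$ it contains $K_m$. The contribution is therefore at most $\frac{32}3\int_{2^{-m-2}}^{2^{-m-1}}|S\cap J_t(s)|^2ds$. Summing over $m$ and using admissibility gives at most $128/3<43$. □

**Proof of Lemma 3.5** Let $\nabla$ be the backward difference, and put $\mathbf D(i)=\mathbf Q_i-\pi_{\gamma'}(i)$. Newton's formula gives $\mathbf d_K^r=\nabla^r\mathbf D(\gamma)$. We have $\mathbf D(\gamma')=\nabla\mathbf D(\gamma')=\mathbf 0$ and
$$\nabla^2\mathbf D(i)=(2\mathbf v_{i-1}-\mathbf v_{i-2})-(2\mathbf v_{\gamma'-1}-\mathbf v_{\gamma'-2}).$$
Summing this $2-r$ times over $(\gamma',\gamma]$ gives a zero-sum sequence $c_K^r$ with the stated support. Since $\gamma-\gamma'\le2N_K$, it satisfies $\|c_K^r\|_1\le6(2N_K)^{2-r}$.

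Start from the node with pivot $t_i$ and apply $K\mapsto K'$ repeatedly. This visits exactly the nodes that contain $t_i$ and have pivot at most $t_i$, that is, the nodes with $\gamma\le i\le i^+$. Their polynomials $\pi_\gamma-\pi_{\gamma'}$ telescope to $\pi_i$, so
$$\mathbf Y_i=\mathbf M\mathbf Q_i+\sum_{K,r}B_r(i-\gamma)\,\mathbb 1\{\gamma\le i\le i^+\}\,\boldsymbol\xi_K^r.$$
Let $g_K^r$ be the backward difference in $i$ of the coefficient of $\boldsymbol\xi_K^r$. That coefficient rises monotonically to at most $N_K^r$ and then drops to zero. Hence $g_K^r$ sums to zero and $\|g_K^r\|_1\le2N_K^r$. The sum of the products of norms is at most $12(4+2+1)N_K^2$. □

**Proof of Lemma 3.7** We maintain numbers $\sigma\le2$ and $\mu$ such that $g=\sigma-\lambda_1\in[\mu,2\mu]$, starting from $\sigma=2$ and $\mu=1$. Put $\mathbf B=(\sigma\mathbf I-\mathbf A)^{-1}$.

*One solve.* For a unit vector $\mathbf x$, run Algorithm 1 with $\mathbf M=(\sigma\mathbf I-\mathbf A)/2$, $\mathbf b=\mathbf x/2$ and $N=\lceil10^5/\sqrt\mu\rceil$. Lemma 3.6 applies in the Euclidean norm. It also applies in the norm $(\|\mathbf y\|^2+\chi^{-2}(\mathbf u_1^\top\mathbf y)^2)^{1/2}$, by the second noise condition and because the noise in $\mathbf M$ is halved. The output $\tilde{\mathbf x}$ thus approximates $\mathbf B\mathbf x$ with relative error at most $0.01$ in both norms. In particular,
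$$g\|\tilde{\mathbf x}-\mathbf B\mathbf x\|\le0.01,\qquad\text{and}\qquad g|\mathbf u_1^\top\tilde{\mathbf x}|\ge0.97\,|\mathbf u_1^\top\mathbf x|\ \text{ if }\ |\mathbf u_1^\top\mathbf x|\ge\chi/2. \tag{8}$$

*One stage.* Perform $L_0=\lceil11\log_2(2/\chi)\rceil$ steps $\mathbf x\leftarrow\tilde{\mathbf x}/\|\tilde{\mathbf x}\|$ from $\mathbf x_0$, and let $\nu$ be the largest $\|\tilde{\mathbf x}\|$ seen. Then $g\nu\le1.01$. Also $g\nu\ge0.9$, since otherwise (8) would increase $|\mathbf u_1^\top\mathbf x|$ by a factor of at least $1.07$ in every step and push it above one.

Set $\sigma\leftarrow\sigma-1/(2\nu)$ and $\mu\leftarrow1/(3\nu)$. The new $g$ lies in $[0.44g,0.51g]$ and the new $\mu$ in $[0.33g,0.38g]$. So the invariant persists, and $\mu$ is multiplied by a factor in $[0.33,0.76]$. Repeat until $\mu\le\vartheta\Delta/2$.

*The last stage.* Now all eigenvalues of $g\mathbf B$ other than the first are at most $\vartheta$. Perform $L_0$ more steps from $\mathbf x_0$. By (8), each step maps $\tan\theta$ to at most
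$$\frac{\vartheta\sin\theta+0.01}{0.97\cos\theta}\le\frac{1+\tan\theta}{40}\le\max\Big\{\frac{\tan\theta}2,\frac1{10}\Big\}.$$
The overlap stays at least $\chi/2$, and the final tangent is at most $\frac1{10}$.

*Scheduling.* Each solve takes $O(\Delta^{-1/2})$ steps. Since $\mu$ decreases geometrically, all solves together take $O(\Delta^{-1/2}\log(2/\chi))$ steps. By Lemma 3.3, each given interval supplies an admissible set of size $\lfloor(8c\Delta)^{-1/2}\rfloor$. Assign consecutive elements of these sets to the solves, moving to the next set when a solve does not fit. For small $c$, at most half of each set is wasted and the supply suffices. □

**Proof of Lemma 3.8** Put $\mathbf C=(\mathbf X^\top\mathbf X)^{-1/2}$, $\bar{\mathbf X}=\mathbf X\mathbf C$, $\bar{\mathbf Y}=\mathbf Y\mathbf C$ and $\boldsymbol\Pi=\mathbf I-\bar{\mathbf X}\bar{\mathbf X}^\top$. Since $\|\mathbf X-\mathbf X_0\|\le2r$, the eigenvalues of $\mathbf C$ lie in $[0.98,1]$. Thus $\mathbf E=\bar{\mathbf Y}-\mathbf A\bar{\mathbf X}$ satisfies $\|\mathbf E\|_F\le\Delta\,\mathrm{bias}/6$, and $\|\sin\Theta(\bar{\mathbf X},\mathbf U_k)\|_F\le\mathrm{err}$.

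There is a $\mathbf V=\boldsymbol\Pi\mathbf V$ with $\|\mathbf V\|_F\le2\,\mathrm{err}$ such that $\bar{\mathbf X}+\mathbf V$ spans $\mathbf U_k$. With $\mathbf S=\bar{\mathbf X}^\top\mathbf A(\bar{\mathbf X}+\mathbf V)$, invariance of $\mathbf U_k$ gives
$$\mathbf V\mathbf S-\boldsymbol\Pi\mathbf A\mathbf V=\boldsymbol\Pi\mathbf A\bar{\mathbf X}.$$
Let $\hat{\mathbf S}=\sigma$ in case (i), and let $\hat{\mathbf S}$ be the symmetric part of $\bar{\mathbf X}^\top\bar{\mathbf Y}$ in case (ii). On matrices $\mathbf W=\boldsymbol\Pi\mathbf W$, define $\mathcal M(\mathbf W)=\mathbf W\hat{\mathbf S}-\boldsymbol\Pi\mathbf A\mathbf W$. This operator is self-adjoint in the Frobenius inner product. We claim that
$$\|\hat{\mathbf S}-\mathbf S\|\le\vartheta\Delta,\qquad\Delta/2\preceq\mathcal M\preceq2.$$

In case (i), $\mathbf S=\lambda_1$, and every unit $\mathbf w\perp\bar{\mathbf X}$ has $\mathbf w^\top\mathbf A\mathbf w\le\lambda_1-\Delta(1-r^2)$. In case (ii), $\|\boldsymbol\Pi\mathbf A\bar{\mathbf X}\|\le2r$, so $\|\hat{\mathbf S}-\mathbf S\|\le\|\mathbf E\|+4r^2$. Moreover $\lambda_{\min}(\hat{\mathbf S})\ge\lambda_k-r^2-\|\mathbf E\|$ and $\|\boldsymbol\Pi\mathbf A\boldsymbol\Pi\|\le\lambda_{k+1}+r^2$. In both cases $\|\hat{\mathbf S}\|\le2$, and the claim follows.

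The matrix $\mathbf V^\circ=\mathcal M^{-1}(\boldsymbol\Pi\bar{\mathbf Y})$ satisfies $\mathcal M(\mathbf V^\circ-\mathbf V)=\boldsymbol\Pi\mathbf E+\mathbf V(\mathbf S-\hat{\mathbf S})$. Apply Lemmas 3.3 and 3.6 to $\mathcal M/2$, which takes $3k$ columns per iteration. For small $c$, they give $\hat{\mathbf V}$ with $\|\hat{\mathbf V}-\mathbf V^\circ\|_F\le\vartheta\|\mathbf V^\circ\|_F$. Hence
$$\|\hat{\mathbf V}-\mathbf V\|_F\le4\vartheta\|\mathbf V\|_F+3\|\mathbf E\|_F/\Delta\le8\vartheta\,\mathrm{err}+\mathrm{bias}/2\le r.$$

Return $\mathbf X'=(\bar{\mathbf X}+\hat{\mathbf V})\mathbf N^{-1}$, where $\mathbf N=\mathbf X_0^\top(\bar{\mathbf X}+\hat{\mathbf V})$ has smallest singular value at least $0.98-3r\ge0.68$. The matrix $\mathbf I-\mathbf X^*\mathbf X_0^\top$ annihilates $\mathbf U_k$ and has norm at most $1.1$. Therefore
$$\mathbf X'-\mathbf X^*=(\mathbf I-\mathbf X^*\mathbf X_0^\top)(\hat{\mathbf V}-\mathbf V)\mathbf N^{-1}$$
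has Frobenius norm at most $16\vartheta\,\mathrm{err}+\mathrm{bias}=2^{-9}\mathrm{err}+\mathrm{bias}$. □

**Proof of Lemma 3.9** Take $c$ so small that $\zeta=384c\le1/80$. Both parts are by induction on $|I|$. If $a\le6$, use the corrector once in (i), and do nothing in (ii).

Let $a>6$. Remove from $I$ the shortest prefix and the shortest suffix with $F>1$. The rest has $F\ge a-4$, so by (7) it contains an iteration $t$ with $12\delta_t/\Delta\le\zeta2^{-a}$. The parts $I_1,I_2$ of $I$ before and after $t$ have weights $a_1,a_2>1$ with $a-1\le a_1+a_2\le a$. In particular, $2^{-a_2}\ge2\cdot2^{-a}$.

(i) Induction on $I_1$ gives $\mathbf X_1$ with $\mathrm{err}_1\le\frac182^{-a_1}\mathrm{err}+2\,\mathrm{bias}\le r$. At iteration $t$, multiply $\mathbf X_1-\mathbf X$ and add the result to $\mathbf Y$. Since $\|\mathbf X_1-\mathbf X\|_F\le2(\mathrm{err}+\mathrm{bias})$, the new state has
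$$\mathrm{bias}_1\le\mathrm{bias}+\zeta2^{-a}(\mathrm{err}+\mathrm{bias})\le\tfrac r8(1+2^{-a_2}).$$
Induction on $I_2$ now gives error at most
$$\tfrac182^{-a_2}\mathrm{err}_1+(2-2^{-a_2})\mathrm{bias}_1\le\big(\tfrac1{32}+2\zeta\big)2^{-a}\mathrm{err}+\big(2-\tfrac342^{-a_2}+2\zeta2^{-a}\big)\mathrm{bias},$$
which is within the claimed bound.

(ii) Induction on $I_1$ gives $\mathbf X_1$ with error at most $r\min\{1,64\cdot2^{-a_1}\}$, so $\|\mathbf X_1\|\le2$. Multiplying $\mathbf X_1$ itself at iteration $t$ gives bias at most $\zeta2^{-a}\le r/8$. Part (i) on $I_2$ then gives error at most $8r2^{-a_1-a_2}+2\zeta2^{-a}\le17r2^{-a}$. □

**Proof of Lemma 3.10** Put $\kappa=\sqrt{8\Delta}\le1$, so that $3200\Delta=400\kappa^2$. Fix a partition attaining $\bar{\mathcal E}$, and write $\rho=\rho_{3200\Delta}$. We build an electrical network with masses on its sites. It is a chain of blocks, one for each interval and one final block. Consecutive blocks share an end site, at which their masses add.

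*Blocks with $R(I)\ge400\kappa^2$.* Relabel $I$ as $\{1,\dots,L\}$ and use sites $0,\dots,L$. For weights $\mu_t>0$, take the Dirichlet form
$$\mathcal D(f)=\sum_{t\in I}\mu_t(f_t-f_{t-1})^2+\sum_J\ell_J\min_{y_J}\sum_{t\in J\cap I}\mu_t(f_t-y_J)^2.$$
Its conductances are nonnegative. Each $\mu_t$ contributes mass $\mu_t$ to both sites $t-1$ and $t$.

To choose $\mu$, put $G_t=(f_t-f_{t-1})^2+\sum_{J\ni t}\ell_J(f_t-y_J)^2$. We claim that $\max_tG_t\ge R(I)/25$ for all $y$ and all $f$ with $f_0=0$ and $f_L=1$.

Let $\bar f_t=\min\{1,\max_{s\le t}f_s\}$ and $a_t=\bar f_t-\bar f_{t-1}$. Then $a$ is a probability vector, and $[\bar f_{t-1},\bar f_t]\subseteq[f_{t-1},f_t]$ whenever $a_t>0$. For $t\in J\cap I$, these segments tile a segment of length $a(J)$. Integrating the squared distance to $y_J$ over it gives
$$a(J)^3/12\le2\sum_{t\in J\cap I}a_t\big[(f_t-y_J)^2+(f_t-f_{t-1})^2\big].$$
Also $a_t^2\le G_t$. Substituting in (2) gives $R(I)\le25\sum_ta_tG_t$, which proves the claim.

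The $G_t$ are convex in $(f,y)$. By the minimax theorem, there is a probability vector $\mu$ with $\sum_t\mu_tG_t\ge R(I)/25$ for all such $(f,y)$. Average it with the uniform vector, and rescale it to total weight $5/\sqrt{R(I)}$. The total mass of the block and the effective resistance between its ends are then both at most $10/\sqrt{R(I)}\le1/(2\kappa)$. For $t\in I$, let $\phi(t)$ be the site labeled $t$.

*Blocks with $R(I)<400\kappa^2$.* Use two sites, each of mass $1/(10\kappa)$, joined by conductance $\delta_I/(10\kappa)$. For $t\in I$, let $\phi(t)$ be the left site.

*The final block.* Use two sites of masses $1$ and $1/\kappa$, joined by conductance $1$. Its right site is $D$.

Let $\mathbf L$ be the Laplacian of the network and $\mathbf m$ the diagonal matrix of masses. Define
$$\mathbf M=\tfrac18\big(\mathbf m^{-1/2}\mathbf L\mathbf m^{-1/2}+\kappa^2\mathbf I\big).$$
Each block satisfies $\mathcal D(f)\le3\sum_im_if_i^2$, so $\Delta\mathbf I\preceq\mathbf M\preceq\frac12\mathbf I$. Let $f$ be the positive vector with $f_D=1$ for which $(\mathbf L+\kappa^2\mathbf m)f$ is supported on site $0$. Let $\mathbf z$ be $\mathbf m^{1/2}f$ normalized. This gives (i).

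For (ii), consider first a block of the first kind. Only terms of $\mathcal D$ with $J\ni t$ join a site before $t$ to a site after $t$. After normalization by the masses, each has norm at most $\ell_J$, and these norms sum to at most $\delta_t$. In a block of the second kind, the submatrix has at most one nonzero entry, of size at most $\delta_I/8$.

For (iii), consider a block with left end $u$ and right end $v$. Let $g_u=\kappa\sum_im_if_i$, counting the masses of this block and all later ones. Define $g_v$ in the same way from the later blocks only. The block's own Laplacian and masses satisfy
$$(\mathbf L_{\rm blk}+\kappa^2\mathbf m_{\rm blk})f=\kappa g_u\mathbf 1_u-\kappa g_v\mathbf 1_v, \tag{9}$$
where $\mathbf 1_u$ is a coordinate vector. By the maximum principle, $f\le f_u$ to the right of $u$. Put $Z_u=\max\{f_u,g_u\}$.

- In a block of the first kind, the mass bound gives $g_u\le g_v+f_u/2$. Pair (9) with the potential of a unit current from $u$ to $v$, grounded at $v$. That potential is nonnegative and equals the effective resistance at $u$, so $f_u\le f_v+g_u/2$. Hence $Z_u\le2Z_v=Z_v/\rho(I)$.
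- In a block of the second kind, put $j=g_v+f_v/10$. Then (9) gives $f_u=f_v+10\kappa^2j/\delta_I$ and $g_u=j+f_u/10$. Since $\delta_I<400\kappa^2$,
$$Z_u\le(1.2+11\kappa^2/\delta_I)Z_v\le800\kappa^2Z_v/\delta_I=Z_v/\rho(I).$$
- In the final block, $f_u=1+\kappa$ and $g_u=1+\kappa(1+\kappa)$, so $Z_u\le3$.

It follows that $Z_0\le3/\bar{\mathcal E}$, and therefore $\sum_im_if_i^2\le f_0g_0/\kappa\le9/(\kappa\bar{\mathcal E}^2)$. Since $m_Df_D^2=1/\kappa$, property (iii) follows. □

**Proof of Theorem 3.2** Put $d_j=4^{-j}(j+1)^{-2}$ and $\delta_*=c\epsilon\Delta/13$. For $s\ge\max\{\delta_*,d_j\}$, an $s$-run contains no multiple of $2^j$. Uniform weights in (2) therefore give
$$R(I)\le\delta_*+|I|^{-2}\Big(1+\sum_{j\ge1}4^jd_{j-1}\Big)\le\delta_*+8|I|^{-2}.$$
So every interval longer than $4/\sqrt{c\Delta}$ has $R<c\Delta$. Lemma 3.7 thus gives a warm start within $O(\Delta^{-1/2}\log(2/\chi))$ iterations.

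Such an interval contains a multiple of a power of two exceeding $|I|/2$, which gives $\rho_{c\Delta}(I)\le\max\{\epsilon/26,\,2^{-|I|\sqrt\Delta/2}\}$. Shorter intervals have $\rho_{c\Delta}(I)\le\frac12\le2^{-|I|\sqrt{c\Delta}/4}$. Any further $T'$ iterations therefore form a schedule with $\mathcal E(c\Delta)\le\max\{\epsilon/26,\,2^{-T'\sqrt{c\Delta}/4}\}$, and Theorem 3.1(a) applies. □

**Proof of Theorem 4.1** For a linear system, approximately solve $\mathbf A\mathbf d=\mathbf b-\mathbf y$ by Lemmas 3.3 and 3.6, and replace $\mathbf x$ by $\mathbf x+\mathbf d$. For small $c$, this is a corrector of any radius. For eigenspaces, use Lemma 3.8(ii). The initial state, $(\mathbf 0,\mathbf 0)$ or $(\mathbf X_0,\mathbf A\mathbf X_0)$, has error $\tau$ and bias zero. If $F(T)\le1$, return it. Otherwise apply Lemma 3.9(i).

For the lower bound in (ii), use the proof of Theorem 3.1(b) with the given $\tau$, and append $k-1$ known eigenvectors of eigenvalue one. The product $\mathbf A\mathbf X_0$ involves no frame vector beyond $\mathbf o_0$, so revealing it changes nothing.

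For (i), embed $\mathbf M$ of Lemma 3.10 along the random frame, extend it by the identity, and take $\mathbf x^*=\tau\mathbf z$. Then $\mathbf b$ is a multiple of $\mathbf o_0$. Apply the same adversary to $\mathbf I-\mathbf A$, with $\zeta=\min\{\min_t\delta_t/2,\bar{\mathcal E}/10\}$. With probability at least $3/4$, we have $|\mathbf o_D^\top\hat{\mathbf x}|\le\zeta\|\hat{\mathbf x}\|$. If $\|\hat{\mathbf x}\|>2\tau$, the error exceeds $\tau$. Otherwise it is at least $\tau(\bar{\mathcal E}/3-2\zeta)\ge\tau\bar{\mathcal E}/10$. □

**Proof of Lemma 4.2** For each $s$, the $s$-runs and the $N(s)$ remaining iterations divide $I$ into at most $2N(s)+1$ parts. By convexity, the cubes of their weights sum to at least $(2N(s)+1)^{-2}$. Integrating over $s$ gives $R(I)\ge\Psi/4$.

For the upper bound, put the most accurate product in the middle, the next two in the middles of the two halves, and so on. Every $s$-run then meets $I$ in at most $2|I|/(1+N(s))$ iterations. With uniform weights, the second sum in (2) is at most $4\Psi$, and the first is $|I|^{-2}\le4\Psi$. □

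**Proof of Theorem 4.3** *Upper bound.* Let $m$ be minimal with $4^{-m}\le c\Delta/100$, and let $\eta_1,\dots,\eta_m>0$ sum to one. For each $j$, take $\lceil2^{m-j}/\sqrt{\eta_j}\rceil$ products of noise $4^{-j}$. Then $\Psi\le4\cdot4^{-m}$, so Lemma 4.2 orders them into a block with $R<c\Delta$. The block costs
$$O\Big(\Delta^{-\alpha}+\Delta^{-1/2}\sum_j2^{j(2\alpha-1)}\eta_j^{-1/2}\Big).$$
Take $\eta_j$ proportional to $j^{-2}$, to $1$, or to $(m-j+1)^{-2}$, according as $\alpha$ is below, equal to, or above $\frac12$. The cost of a block becomes $O(L\Delta^{-1/2}+\Delta^{-\alpha})$.

Concatenate $q=\lceil\log_2(26/\epsilon)\rceil$ blocks, following the $i$-th by a separator of noise $c\Delta2^{-i}$. The total cost is as claimed. In any partition, let $i$ be the largest index of a separator lying in an interval with $R<c\Delta$, or $i=0$ if there is none. If $i\ge1$, that interval contributes a factor at most $2^{-i}$. The later separators lie in distinct intervals, since an interval containing two separators contains a whole block. Hence $\mathcal E(c\Delta)\le2^{-q}$, and Theorem 3.1(a) applies.

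*Lower bound.* Put $\bar\Delta=3200\Delta$. Theorem 3.1(b) forces $\mathcal E(\bar\Delta)\le10\epsilon<\frac12$. The one-interval partition then gives $\min_t\delta_t\le20\epsilon\bar\Delta$, which costs $\Omega((\epsilon\Delta)^{-\alpha})$.

Next, repeatedly cut off the shortest prefix with $R<\bar\Delta$, obtaining $q'$ intervals and a remainder. Separating the last iteration from each of these intervals gives a partition with all factors $\frac12$. So $\mathcal E(\bar\Delta)\ge2^{-2q'-1}$ and $q'=\Omega(\log\frac1\epsilon)$. Each of the $q'$ intervals has more than $\bar\Delta^{-1/2}$ iterations, which settles $\alpha\ne\frac12$.

For $\alpha=\frac12$, such an interval costs at least $\frac12\int_{\bar\Delta}^1N(s)s^{-3/2}ds$. On this range $N(s)\ge1$, and Lemma 4.2 gives $\int_{\bar\Delta}^1N(s)^{-2}ds\le16\bar\Delta$. By Hölder's inequality,
$$\log\frac1{\bar\Delta}\le\Big(\int_{\bar\Delta}^1N(s)s^{-3/2}ds\Big)^{2/3}(16\bar\Delta)^{1/3}.$$
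Each interval therefore costs $\Omega(\Delta^{-1/2}\log^{3/2}(1/\Delta))$. □
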